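\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\renewcommand{\proofname}{\textup{\textbf{Proof}}}

\def\R{\mathbb{R}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\w{{\bf w}}
\def\uu{{\bf u}}
\def\bb{{\bf b}}
\def\cc{{\bf c}}
\def\0{{\bf 0}}
\def\1{{\bf 1}}
\def\A{\mathcal{A}}
\def\C{\mathcal{C}}
\def\T{\mathcal{T}}
\def\X{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Strictly Feasible Completely Positive Reformulations with a Single Constraint for All Polynomial Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under various hypotheses, a polynomial optimization problem (POP) can be rewritten as a conic program over completely positive tensors. Chen, Yan and Zhou did this for linear inequality constraints and an attained minimum, using several conic constraints and tensors whose order is the degree $d$ of the objective. We prove that for every semialgebraic feasible set and every $d$, one linear map from objectives to tensors of order four turns the POP into a completely positive program with a single linear equation. This program is always exact and strictly feasible, and its copositive dual is attained whenever the POP is bounded below. No constraint qualification, compactness or attainment is assumed. For linear inequality constraints and fixed $d$, the dimension of the tensors is polynomial in the numbers of variables and constraints. We also prove lower bounds for reformulations of this form. Over a polyhedron of positive dimension the least possible order is $\min\{d,4\}$, and over $\R^n_+$ the least dimension at order $r$, where $4\le r<d$, is $\Theta(n^{\lceil d/(r-1)\rceil})$.
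\end{abstract}

\section{Introduction}

A polynomial optimization problem (POP) asks for the infimum of a polynomial over a set described by polynomial equations and inequalities. One way to study such a nonconvex problem is to write it as a completely positive tensor program (CPTP), that is, a linear program over the cone of completely positive tensors. The conic dual, a copositive program, then supplies certificates for lower bounds.

The model case is the minimization of a quadratic form over the simplex. Its reformulation by Bomze {\it et al.} \cite{Bomze} has one linear equation, it is strictly feasible, and its dual is attained. Later reformulations cover more problems but lose these properties. Burer \cite{Burer} treated quadratic programs with linear and binary constraints. Cifuentes {\it et al.} \cite[Theorem 3]{CDX} showed that his program can have a duality gap, and that its dual can be unattained even for a bounded feasible set. Pe\~na {\it et al.} \cite{PVZ} passed to tensors and reformulated POPs under sign conditions and conditions at infinity. These conditions were refined by Xia and Zuluaga \cite{XZ} and analyzed geometrically by Kim {\it et al.} \cite{KKT20}. Most recently, Chen {\it et al.} \cite{CYZ} reformulated every POP with linear inequality constraints whose minimum is attained, and studied the dual program.

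In this paper, we show that the properties of the model case can be kept for all POPs. Let $F\subseteq\R^n_+$ be a nonempty semialgebraic set and let $d\ge1$. We construct a linear map $\T$, depending only on $F$ and $d$, from polynomials of degree at most $d$ to symmetric tensors of order four, such that
\[
\begin{aligned}
\inf_{\x\in F}f(\x)&=\inf\{\langle\T(f),\X\rangle~|~\langle\T(1),\X\rangle=1,\ \X\text{ completely positive}\}\\
&=\sup\{\lambda~|~\T(f)-\lambda\T(1)\text{ copositive}\}
\end{aligned}
\]
for every $f$. The CPTP is strictly feasible, and the supremum is attained when it is finite (Theorem \ref{main}). For bounded $F$, the POP becomes the minimization of a quartic form over a simplex. For linear inequality constraints we bound the dimension of the tensors by a polynomial (Theorem \ref{linear}). We then show that the order cannot be improved when $d\ge4$ and $F$ is infinite, and that for $d>4$ the dimension is optimal over the orthant up to a constant factor (Theorem \ref{lower}).

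Section 2 fixes notation and compares our setting with earlier work. Section 3 develops the liftings that remove the constraints and lower the degree. Section 4 contains the main results, and Section 5 concludes.

\section{Preliminaries}

\subsection{Basic notation}

We write $\1$ for the all-ones vector and $\Delta_N=\{\y\in\R^N_+~|~\1^\top\y=1\}$. The space of polynomials of degree at most $d$ is $\R_d[\x]$, and $\|f\|$ is the Euclidean norm of the coefficients of $f$. For $f\in\R_d[\x]$, let $f_d$ be its homogeneous part of degree $d$, which may be zero. We put $\omega(\x)=(1+\1^\top\x)^d$. The horizon cone $F^\infty$ of a nonempty set $F$ consists of all limits of sequences $\lambda_j\x_j$ with $\x_j\in F$ and $\lambda_j\downarrow0$. For a polyhedron it is the recession cone.

Let $S^{r,N}$ be the space of symmetric tensors of order $r$ and dimension $N$. Let $M_r(\y)$ be the $r$-fold outer product of $\y$, and write $\A\y^r=\langle\A,M_r(\y)\rangle$. The symmetric multilinear form of $\A$ is denoted by $\A[\y_1,\dots,\y_r]$. The completely positive cone $\C^*_{N,r}$ is generated by the tensors $M_r(\y)$ with $\y\ge\0$, and it has nonempty interior. Its dual is the copositive cone $\C_{N,r}=\{\A~|~\A\y^r\ge0\text{ on }\Delta_N\}$. The interior of $\C_{N,r}$ consists of the strictly copositive tensors, those with $\A\y^r>0$ on $\Delta_N$. A conic program is strictly feasible if some feasible point satisfies its conic constraints in the interior. Every polynomial in $\R_r[\y]$ agrees on $\Delta_N$ with $\A\y^r$ for a unique $\A\in S^{r,N}$.

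We use four classical facts from algebraic geometry.
\begin{itemize}
\item[(F1)] A closed semialgebraic set is a finite union of sets $\{\x~|~h_1(\x)\ge0,\dots,h_l(\x)\ge0\}$ with polynomials $h_i$ \cite[Theorem 2.7.2]{BCR}.
\item[(F2)] If $Y$ is an integral affine scheme of finite type over $\R$, there is a smooth closed subscheme $Y'\subseteq Y\times\mathbb{P}^q$, for some $q$, whose projection to $Y$ is an isomorphism over a nonempty open subset of $Y$ \cite{Hironaka}.
\item[(F3)] If $\R[\z]/J$ is a smooth $\R$-algebra, then $\R[\z]/J^2\to\R[\z]/J$ has an $\R$-algebra section. Moreover, locally at each real zero, $J$ is generated by elements whose gradients are linearly independent there \cite[\S17]{EGA}.
\item[(F4)] A semialgebraic set of dimension $s$ has a projection to $s$ of the coordinates whose image has nonempty interior. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on a nonempty open set is analytic on some open ball \cite{BCR,vdD}.
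\end{itemize}

\subsection{Completely positive reformulations of POPs}

We consider the problem
\begin{equation}\label{pop}
f^*=\inf~f(\x)\quad{\rm s.t.}\quad\x\in F,
\end{equation}
where $f\in\R_d[\x]$, $d\ge1$, and $F\subseteq\R^n_+$ is nonempty and semialgebraic. Free variables are covered by writing them as differences of nonnegative ones. Linear inequality constraints correspond to
\begin{equation}\label{poly}
F=\{\x\in\R^n~|~B\x\le\bb,\ \x\ge\0\},\qquad B\in\R^{m\times n}.
\end{equation}
The closest earlier result is the following.

\begin{theorem}[{\cite[Theorem 6]{CYZ}}]\label{old}
Let $F$ be given by \eqref{poly} and suppose that \eqref{pop} has an optimal solution. Then \eqref{pop} is equivalent to a CPTP in a variable $\X\in\C^*_{n+2,d}$, with two linear equations and two further constraints requiring linear images of $\X$ to be completely positive of order $d$.
\end{theorem}

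That program has no strictly feasible point, because one of its equations forces one of the two images to be zero. The programs of \cite{PVZ} have none either, since they contain an equation $\langle\A,\X\rangle=0$ with $\A$ copositive and nonzero. The duality argument in \cite{CYZ} concerns strict feasibility of the dual, which does not give an optimal dual solution.

Two other lines of work are related to ours. The Lagrangian relaxations of Kim {\it et al.} \cite{KKT16} have a single equation, but in general they recover the constrained value only as a penalty parameter tends to infinity. Kuryatnikova {\it et al.} \cite{KVZ} give copositive certificates on basic closed semialgebraic sets for polynomials that are strictly positive, also at infinity. This excludes $f-f^*$. We ask for a single equation and for a certificate of $f-f^*\ge0$ itself.

\begin{definition}\label{enc}
An \emph{encoding} of $(F,d)$ of order $r$ and dimension $N$ is a linear map $\T:\R_d[\x]\to S^{r,N}$ such that
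\begin{itemize}
\item[(E1)] $\T(f)\in\C_{N,r}$ whenever $f\ge0$ on $F$;
\item[(E2)] for each $\x\in F$ there is $\y\in\R^N_+$ with $\T(f)\y^r=f(\x)$ for all $f\in\R_d[\x]$.
\end{itemize}
The encoding is \emph{strict} if $\T(\omega)$ is strictly copositive.
\end{definition}

An encoding gives the CPTP
\begin{equation}\label{P}
\inf~\langle\T(f),\X\rangle\quad{\rm s.t.}\quad\langle\T(1),\X\rangle=1,\quad\X\in\C^*_{N,r},
\end{equation}
and its dual
\begin{equation}\label{D}
\sup~\lambda\quad{\rm s.t.}\quad\T(f)-\lambda\T(1)\in\C_{N,r}.
\end{equation}
The map $\T$ is linear and is chosen before $f$, so the value $f^*$ cannot simply be written into the program.

\section{Lifted formulations of POPs over a simplex}

In this section, a \emph{pair} $(V,S)$ consists of a finite-dimensional space $V$ of polynomials containing $1$ and a nonempty compact set $S$ in the space of their variables.

\begin{definition}
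A \emph{lifting} $(V,S)\to(W,\Omega)$ is a linear map $\Phi:V\to W$ such that
\begin{itemize}
\item[(L1)] $\Phi f\ge0$ on $\Omega$ whenever $f\ge0$ on $S$;
\item[(L2)] for each $\x\in S$ there is $\z\in\Omega$ with $\Phi f(\z)=f(\x)$ for all $f\in V$;
\item[(L3)] $\Phi1\ge1$ on $\Omega$.
\end{itemize}
It is \emph{unital} if $\Phi1=1$ on $\Omega$.
\end{definition}

A composition of liftings is a lifting, and a composition of unital liftings is unital: apply (L1) for the second map to $\Phi1-1$, and in the unital case also to $1-\Phi1$. If $S$ is the image of $\Omega$ under an affine map, composition with that map is a unital lifting that does not raise degrees. In particular, the convex hull of $N$ points can always be replaced by $\Delta_N$.

\subsection{The lifting that removes the constraints}

We use a penalty whose weight is a linear function of the objective.

\begin{lemma}\label{penalty}
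Let $(V,S)$ be a pair, $\Omega$ a compact set, $h$ a polynomial that is nonnegative on $\Omega$, and $L:V\to\R[\z]$ a linear map with $L1=1$. Assume that, for some constant $C>0$,
\begin{itemize}
\item[\rm(a)] for each $\x\in S$ there is $\z\in\Omega$ with $h(\z)=0$ and $Lf(\z)=f(\x)$ for all $f\in V$;
\item[\rm(b)] for each $\z\in\Omega$ there is $\x\in S$ with $|Lf(\z)-f(\x)|\le C\|f\|h(\z)$ for all $f\in V$.
\end{itemize}
Then there is a lifting $(V,S)\to(L(V)+\R h,\Omega)$. There is also a unital lifting $(V,S)\to(\R_{d'}[\z],\Omega)$ for some $d'$.
\end{lemma}

\begin{proof}
Write $V=V_0\oplus V_1$, where $V_0$ consists of the elements vanishing on $S$ and $1\in V_1$. Let $\bar f$ be the component of $f$ in $V_1$, so that $\bar f=f$ on $S$. Choose $\x_1,\dots,\x_l\in S$ such that no nonzero element of $V_1$ vanishes at all of them, and put $\ell(f)=\frac1l\sum_if(\x_i)$. Then $\ell(1)=1$. Since $\frac1l\sum_i|f(\x_i)|$ is a norm on $V_1$, there is $\kappa>0$ with
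\begin{equation}\label{ell}
\|\bar f\|\le\kappa\,\ell(f)\qquad\text{whenever }f\ge0\text{ on }S.
\end{equation}
For such $f$, condition (b) gives $L\bar f\ge-C\kappa\ell(f)h$ on $\Omega$. Hence
\[
\Phi f=L\bar f+C\kappa\,\ell(f)\,h
\]
satisfies (L1). Condition (a) gives (L2), and $\Phi1=1+C\kappa h$ gives (L3).

For the second statement, rescale $h$ and $C$ so that $h\le1$ on $\Omega$. Take an integer $j\ge C\kappa$ and put
\[
\Phi f=(1-h)^jL\bar f+\bigl(1-(1-h)^j\bigr)\ell(f).
\]
Then $\Phi1=1$ and (L2) holds. If $f\ge0$ on $S$, then on $\Omega$ we have $\Phi f\ge\ell(f)\bigl(1-(1-h)^j(1+jh)\bigr)\ge0$, because $(1-h)^j(1+jh)\le(1-h^2)^j\le1$.
\end{proof}

\begin{definition}
A \emph{penalized parametrization} of a nonempty compact set $S\subseteq\R^n$ consists of a polytope $\Omega\subseteq\R^p$, a polynomial map $\pi:\R^p\to\R^n$ and a polynomial $h\ge0$ such that, for some constant $C$,
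\[
S=\pi(\{\z\in\Omega~|~h(\z)=0\}),\qquad\dist(\pi(\z),S)\le Ch(\z)\quad\text{for all }\z\in\Omega.
\]
\end{definition}

Given such data, $Lf=f\circ\pi$ satisfies the hypotheses of Lemma \ref{penalty}: in (b), take a point of $S$ nearest to $\pi(\z)$ and use the mean value theorem.

Correcting the objective to first order, so that a smooth penalty becomes exact, is an idea of Fletcher \cite{Fletcher}. The map $\rho$ in the next proof is a polynomial version of the constraint dissolving operators of Xiao {\it et al.} \cite{XLT}. Those works assume regular constraints. We obtain regularity from resolution of singularities.

\begin{lemma}\label{param}
Every nonempty compact semialgebraic set $S\subseteq\R^n$ has a penalized parametrization in which $\Omega$ is a full-dimensional simplex.
\end{lemma}

\begin{proof}
We first claim the following. If $Y$ is a reduced affine scheme of finite type over $\R$ and $Y(\R)$ is compact, then there is a smooth affine scheme $X$ with $X(\R)$ compact and a morphism $X\to Y$ that is surjective on real points.

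We use induction on $\dim Y$, the empty scheme being trivial. A finite disjoint union of smooth affine schemes is smooth and affine, so we may assume that $Y$ is irreducible. Take $Y'\subseteq Y\times\mathbb{P}^q$ as in (F2), mapping isomorphically over the open set $U$. The set $Y'(\R)$ is closed in $Y(\R)\times\mathbb{P}^q(\R)$, hence compact, and its image contains $U(\R)$. The complement in $\mathbb{P}^q$ of the quadric $t_0^2+\dots+t_q^2=0$ is affine and contains all real points. So the part $X'$ of $Y'$ over this complement is smooth and affine, and $X'(\R)=Y'(\R)$. The disjoint union of $X'$ and the scheme given by induction for $Y\setminus U$ proves the claim.

By (F1), $S$ is a finite union of projections of compact real algebraic sets of the form $\{(\x,{\bf t})~|~h_i(\x)=t_i^2\text{ for all }i\}$. Apply the claim to each of them and take the disjoint union. We obtain an ideal $J=(g_1,\dots,g_l)\subseteq\R[\z]$ with $\R[\z]/J$ smooth and with compact real zero set $Z\subseteq\R^p$, and a polynomial map $\varphi$ with $\varphi(Z)=S$. Put $g=(g_1,\dots,g_l)$.

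For every compact $K\subseteq\R^p$ there is a constant $C_K$ with
\begin{equation}\label{error}
\dist(\z,Z)\le C_K\|g(\z)\|\qquad\text{for all }\z\in K.
\end{equation}
It suffices to check this near each point, and it is clear near points outside $Z$. Near a point of $Z$, the local generators in (F3) are part of a smooth coordinate system in which $Z$ is the coordinate subspace where they vanish. They lie in $J$, so they are $O(\|g\|)$, and \eqref{error} follows.

Let $\rho_i\in\R[\z]$ represent the image of $z_i$ under the section in (F3), and put $\rho=(\rho_1,\dots,\rho_p)$. Then $\rho_i-z_i\in J$, so $\rho$ fixes $Z$ pointwise. Since the section is an algebra homomorphism, $g_j\circ\rho\in J^2$ for all $j$. Let $\Omega$ be a full-dimensional simplex containing $Z$, and put $h=\|g\|^2$ and $\pi=\varphi\circ\rho$. Then $\pi(\{h=0\})=S$. Every element of $J^2$ is $O(h)$ on $\Omega$, so \eqref{error} with $K=\rho(\Omega)$ gives $\dist(\rho(\z),Z)=O(h(\z))$ on $\Omega$. As $\varphi$ is Lipschitz on bounded sets, $\dist(\pi(\z),S)=O(h(\z))$ on $\Omega$.
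\end{proof}

\subsection{The lifting that lowers the degree}

The usual way to lower the degree is to replace monomials by new variables. Combined with a penalty, this does not preserve nonnegativity unless the replacement is correct to first order.

\begin{example}
Let $w$ stand for $x^2$. Substituting it in $(x-a)^2$ and adding a penalty gives $w-2ax+a^2+\mu(w-x^2)^2$. For every $\mu$, this is negative at $x=a$, $w=a^2-\varepsilon$ when $\varepsilon>0$ is small. In contrast,
\[
x^6-(3x^2w^2-2w^3)=(x^2+2w)(w-x^2)^2,
\]
so $x^6$ can be replaced by a quartic with an error that the penalty controls on bounded sets.
\end{example}

We need a version with two groups of variables, $\xi=(\x,\z)\in\R^n\times\R^p$, where $p=0$ is allowed. For an exponent $a$, let $|a|_x$ and $|a|_z$ be the degrees of $\xi^a$ in $\x$ and in $\z$. Exponents are compared componentwise, and $e_i$ is the $i$-th unit exponent. Let $V_{j,q}$ be the span of the monomials with $|a|_x\le j$ and $|a|_z\le q$.

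Fix $k,q\ge1$ and let $\Lambda$ be the set of exponents occurring in $V_{k,q}$. Introduce variables $\w=(w_a)_{a\in\Lambda\setminus\{0\}}$, identify $w_{e_i}$ with $\xi_i$, and put $w_0=1$. For $a+e_i\in\Lambda$ define
\[
g_{a,i}=w_{a+e_i}-\xi_iw_a .
\]
Let $I\subseteq\R[\w]$ be the ideal generated by these polynomials, and let $G=\sum g_{a,i}^2$, which has degree at most four. Squares of such Veronese ideals were studied by cohomological methods in \cite{Wahl}. The statement we need has a direct proof.

\begin{lemma}\label{square}
For $r\ge4$ there is a linear map $Q:V_{(r-1)k,q}\to\R_r[\w]$ with $Q1=1$ and $Qf-f(\xi)\in I^2$ for all $f$.
\end{lemma}

\begin{proof}
For $c\in\Lambda$, take a chain $0=a_0,a_1,\dots,a_l=c$ with $a_{j+1}=a_j+e_{i_j}$. Telescoping gives
\begin{equation}\label{tele}
w_c-\xi^c=\sum_{j=0}^{l-1}\xi^{c-a_{j+1}}g_{a_j,i_j}\in I.
\end{equation}
Fix a monomial $\xi^\gamma\in V_{(r-1)k,q}$. It suffices to show that $\xi^\gamma\in\R_r[\w]+I^2$. An exponent $\mu\le\gamma$ with $|\mu|_x\le jk$, where $j\ge1$, is a sum of $j$ elements of $\Lambda$. By \eqref{tele}, $\xi^\mu$ is then congruent modulo $I$ to an element of $\R_j[\w]$.

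In particular, write $\gamma=c_1+\dots+c_{r-1}$ with $c_j\in\Lambda$. Then
\[
w_{c_1}\cdots w_{c_{r-1}}\equiv\xi^\gamma+\sum_{j=1}^{r-1}\xi^{\gamma-c_j}(w_{c_j}-\xi^{c_j})\pmod{I^2}.
\]
By \eqref{tele}, it remains to prove that $\xi^\nu g_{a,i}\in\R_r[\w]+I^2$ whenever $a+e_i\in\Lambda$ and $\nu+a+e_i=\gamma$.

Choose $b\le\nu$ with $|b+e_i|_x=\min\{k,|\nu+e_i|_x\}$, and put $\mu=\nu-b$. Since $b+e_i\le\gamma$, we have $b+e_i\in\Lambda$. If the minimum is $k$, then $|\mu+a|_x=|\gamma|_x-k$. Otherwise $|\mu|_x=0$ and $|\mu+a|_x\le k$. In both cases $|\mu+a|_x\le(r-2)k$. The polynomial
\[
H=w_bg_{a,i}-w_ag_{b,i}=w_bw_{a+e_i}-w_aw_{b+e_i}
\]
lies in $I$ and has degree at most two, and
\[
\xi^\nu g_{a,i}\equiv\xi^\mu w_bg_{a,i}\equiv\xi^\mu H+\xi^{\mu+a}g_{b,i}\pmod{I^2}.
\]
Both $\xi^\mu$ and $\xi^{\mu+a}$ are congruent modulo $I$ to elements of $\R_{r-2}[\w]$. Substituting these changes the right-hand side by an element of $I^2$ and gives a polynomial of degree at most $r$.
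\end{proof}

\begin{lemma}\label{reduce}
Let $r\ge4$ and let $\Omega\subseteq\R^{n+p}$ be a polytope with $v$ vertices. There is a lifting $(V_{(r-1)k,q},\Omega)\to(\R_r[\y],\Delta_N)$ with
\[
N\le v\binom{n+k}{k}\binom{p+q}{q}.
\]
If $p=0$ and $\Omega$ is an $n$-dimensional simplex, one can take $N=\binom{n+k}{k}$.
\end{lemma}

\begin{proof}
Put $\w(\xi)=(\xi^a)_{a\in\Lambda\setminus\{0\}}$. Let $\Omega'$ be a polytope that contains $\w(\Omega)$ and whose projection to the coordinates $\xi$ lies in $\Omega$. By Lemma \ref{square}, there is $C$ with
\begin{equation}\label{Qerror}
|Qf(\w)-f(\xi)|\le C\|f\|G(\w)\qquad\text{for all }\w\in\Omega'\text{ and all }f.
\end{equation}
Also $G(\w(\xi))=0$. Lemma \ref{penalty} with $L=Q$ and $h=G$ therefore gives a lifting to $(\R_r[\w],\Omega')$. It remains to choose $\Omega'$ with few vertices.

In general, take the product of $\Omega$ and a large simplex in the remaining coordinates. It has at most $v|\Lambda|$ vertices, which is the first bound.

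Now let $p=0$ and let $\Omega$ be a simplex with vertices ${\bf v}_0,\dots,{\bf v}_n$ and barycentric coordinates $\lambda_0,\dots,\lambda_n$. The Bernstein polynomials $B_\theta=\frac{k!}{\theta!}\lambda^\theta$, $|\theta|=k$, form a basis of $\R_k[\x]$, are nonnegative on $\Omega$, and sum to one. Write $\w(\x)=\sum_\theta B_\theta(\x)\cc_\theta$. Since $\sum_\theta(\theta_j/k)B_\theta=\lambda_j$, the point $\cc_\theta$ projects to $\sum_j(\theta_j/k){\bf v}_j\in\Omega$. So we may take for $\Omega'$ the convex hull of the $\binom{n+k}{k}$ points $\cc_\theta$.
\end{proof}

At the cost of a larger $N$, the lifting can be made unital.

\begin{lemma}\label{unital}
For every full-dimensional simplex $\Omega\subseteq\R^n$ and every $d'$, there is a unital lifting $(\R_{d'}[\x],\Omega)\to(\R_4[\y],\Delta_N)$ for some $N$.
\end{lemma}

\begin{proof}
Take $Q$, $G$, $\Omega'$ and $C$ as in \eqref{Qerror}, with $p=0$, $r=4$ and $3k\ge d'$. Rescale $G$ and $C$ so that $G\le1$ on $\Omega'$. Take $\ell$ as in \eqref{ell} for the pair $(\R_{d'}[\x],\Omega)$. Here $\bar f=f$, since $\Omega$ has interior points.

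Triangulate $\Omega$ into finitely many simplices $A_j(\Omega)$ of diameter at most $\delta$, with affine maps $A_j$, and choose $\x_j\in A_j(\Omega)$. The polynomial $f^{(j)}=f\circ A_j-f(\x_j)$ is $O(\delta\|f\|)$ on $\Omega$, with a constant depending only on $\Omega$ and $d'$. By \eqref{ell} and the equivalence of norms on $\R_{d'}[\x]$, we can fix $\delta$ so small that
\[
\max_\Omega|f^{(j)}|\le\tfrac12\ell(f),\qquad C\|f^{(j)}\|\le\tfrac12\ell(f)
\]
for all $j$ and all $f$ that are nonnegative on $\Omega$. Define
\[
\Phi_jf=f(\x_j)+Qf^{(j)}+\bigl(\ell(f)-f(\x_j)\bigr)G .
\]
Then $\Phi_j1=1$ and $\Phi_jf(\w(\x))=f(A_j\x)$. Let $f\ge0$ on $\Omega$, and let $\w\in\Omega'$ project to $\x$. By \eqref{Qerror}, $f(\x_j)+Qf^{(j)}(\w)\ge f(A_j\x)-\frac12\ell(f)G(\w)$. Also $f(\x_j)\le f(A_j\x)+\frac12\ell(f)$. Therefore
\[
\Phi_jf(\w)\ge(1-G(\w))f(A_j\x)\ge0 .
\]

Pull $\Phi_jf$ back along an affine surjection from a standard simplex onto $\Omega'$, and write the result as a quartic form $\Psi_jf$ in a separate block of variables $\y_j$. Then $\Psi_j1=(\1^\top\y_j)^4$. For $\y=(\y_j)_j$ put
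\[
\Phi f(\y)=\sum_j\Psi_jf(\y_j)+\ell(f)\Bigl((\1^\top\y)^4-\sum_j(\1^\top\y_j)^4\Bigr).
\]
The last bracket is nonnegative for $\y\ge\0$, so (L1) holds. Points supported on a single block give (L2). Finally, $\Phi1=(\1^\top\y)^4$.
\end{proof}

\section{Equivalent CPTPs with a single constraint}

To handle unbounded sets, we use the projective map $\uu(\x)=\x/(1+\1^\top\x)$. It is a homeomorphism from $\R^n_+$ onto $\{\uu\ge\0~|~\1^\top\uu<1\}$. Let $S_F$ be the closure of $\uu(F)$. This is a compact semialgebraic set, and the definition of the horizon cone gives $S_F\cap\Delta_n=F^\infty\cap\Delta_n$. For $f=\sum_\alpha f_\alpha\x^\alpha\in\R_d[\x]$ put
\[
f^\sharp(\uu)=\sum_\alpha f_\alpha\uu^\alpha(1-\1^\top\uu)^{d-|\alpha|}.
\]
Then $f^\sharp(\uu(\x))=f(\x)/\omega(\x)$. Hence $f\mapsto f^\sharp$ is a linear bijection onto $\R_d[\uu]$, $\omega^\sharp=1$, and $f\ge0$ on $F$ if and only if $f^\sharp\ge0$ on $S_F$. On $\Delta_n$ we have $f^\sharp=f_d$.

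\begin{lemma}\label{transfer}
A lifting $\Phi:(\R_d[\uu],S_F)\to(\R_r[\y],\Delta_N)$ yields a strict encoding of $(F,d)$ of order $r$ and dimension $N$.
\end{lemma}

\begin{proof}
Define $\T(f)$ by $\T(f)\y^r=\Phi f^\sharp(\y)$ on $\Delta_N$. Then (L1) gives (E1), and (L3) gives strictness. For $\x\in F$, (L2) gives $\y\in\Delta_N$ with $\T(f)\y^r=f(\x)/\omega(\x)$ for all $f$. The vector $\omega(\x)^{1/r}\y$ satisfies (E2).
\end{proof}

\subsection{POPs with arbitrary semialgebraic constraints}

The following is our main result.

\begin{theorem}\label{main}
Let $F\subseteq\R^n_+$ be a nonempty semialgebraic set and let $d\ge1$. Then $(F,d)$ has a strict encoding $\T$ of order four. If $F$ is bounded, $\T(1)$ can be taken to be the all-ones tensor, and then
\[
\inf_{\x\in F}f(\x)=\min_{\y\in\Delta_N}\T(f)\y^4\qquad\text{for all }f\in\R_d[\x].
\]
For every strict encoding of $(F,d)$ and every $f\in\R_d[\x]$, the following hold.
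\begin{itemize}
\item[\rm(i)] The CPTP \eqref{P} is strictly feasible. Problems \eqref{pop}, \eqref{P} and \eqref{D} have the same value, and \eqref{D} is attained if this value is finite.
\item[\rm(ii)] The dual \eqref{D} is strictly feasible if and only if $f_d>0$ on $F^\infty\setminus\{\0\}$. In particular, it is strictly feasible when $F$ is bounded.
\item[\rm(iii)] If $F$ is closed, then \eqref{P} is attained if and only if \eqref{pop} is attained. In that case, for each optimal $\X$ there are optimal solutions $\x_j$ of \eqref{pop} and weights $t_j>0$ with sum one such that $\langle\T(g),\X\rangle=\sum_jt_jg(\x_j)$ for all $g\in\R_{d-1}[\x]$. If $F$ is compact, this holds for all $g\in\R_d[\x]$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemmas \ref{penalty} and \ref{param} give a lifting $(\R_d[\uu],S_F)\to(\R_{d'}[\z],\Omega)$, where $\Omega$ is a full-dimensional simplex. Lemma \ref{reduce}, with one group of variables, $r=4$ and $3k\ge d'$, lifts the latter pair to $(\R_4[\y],\Delta_N)$. Lemma \ref{transfer} now gives the encoding.

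If $F$ is bounded, start instead from the pair $(\R_d[\x],\operatorname{cl}F)$. The unital statement of Lemma \ref{penalty}, together with Lemmas \ref{param} and \ref{unital}, gives a unital lifting $\Phi$ to $(\R_4[\y],\Delta_N)$. Define $\T(f)\y^4=\Phi f(\y)$ on $\Delta_N$. Then (E1) and (E2) hold and $\T(1)$ is the all-ones tensor. The encoding is strict because $\omega-1\ge0$ on $F$. The value of \eqref{D} is now $\min_{\Delta_N}\T(f)\y^4$, so the displayed identity follows from (i).

(i) The tensor $\T(1)$ is copositive by (E1) and nonzero by (E2). So it has positive inner product with every interior point of $\C^*_{N,r}$, and a positive multiple of such a point is feasible for \eqref{P}. By (E1) and (E2), $\T(f-\lambda)$ is copositive if and only if $f-\lambda\ge0$ on $F$. Thus the feasible set of \eqref{D} is $\{\lambda\in\R~|~\lambda\le f^*\}$. By weak duality, the value of \eqref{P} is at least $f^*$. For $\x\in F$ and $\y$ as in (E2), the tensor $M_r(\y)$ is feasible for \eqref{P} with value $f(\x)$. This proves the reverse inequality.

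(ii) Since $\T(\omega)$ is strictly copositive, $\T(f-\lambda)$ is strictly copositive if and only if $\T(f-\lambda-\varepsilon\omega)$ is copositive for some $\varepsilon>0$. By (E1) and (E2), this means that $f^\sharp-\lambda(1-\1^\top\uu)^d>0$ on $S_F$. By compactness, such a $\lambda$ exists if and only if $f^\sharp>0$ on $S_F\cap\Delta_n$, which is the stated condition.

(iii) By the proof of (i), an optimal solution of \eqref{pop} gives one of \eqref{P}. Conversely, let $\X$ be optimal for \eqref{P}, so that $f^*$ is finite. By (E1), the functional $g^\sharp\mapsto\langle\T(g),\X\rangle$ is nonnegative on all polynomials in $\R_d[\uu]$ that are nonnegative on $S_F$. It therefore lies in the closure of the convex cone generated by the evaluations at points of $S_F$. This cone is closed, because the evaluations form a compact set and all take the value one at the constant $1$. Hence
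\[
\langle\T(g),\X\rangle=\sum_j\tau_jg^\sharp(\uu_j)\qquad\text{for all }g\in\R_d[\x],
\]
with finitely many $\tau_j>0$ and $\uu_j\in S_F$. A term with $\1^\top\uu_j=1$ vanishes when $\deg g<d$, and no such term occurs if $F$ is compact. For every other term, closedness of $F$ gives $\uu_j=\uu(\x_j)$ with $\x_j\in F$, and the term equals $t_jg(\x_j)$ with $t_j=\tau_j/\omega(\x_j)$. Taking $g=1$ gives $\sum_jt_j=1$. For $g=f-f^*$, all terms are nonnegative and their sum is zero, so $f(\x_j)=f^*$ for each $\x_j$.
\end{proof}

Not every closed convex semialgebraic set is a projection of a slice of a positive semidefinite cone \cite{Scheiderer}. For copositive tensors of order four, slices alone suffice.

\begin{corollary}
Every closed convex semialgebraic set $K\subseteq\R^l$ has the form
\[
K=\{\w\in\R^l~|~\A_0+w_1\A_1+\dots+w_l\A_l\in\C_{N,4}\}
\]
for some $N$ and some $\A_0,\dots,\A_l\in S^{4,N}$.
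\end{corollary}

\begin{proof}
For $\w\in\R^l$ define the linear polynomial $f_\w(\cc,\cc')=(\cc-\cc')^\top(1,\w)$ on $\R^{2l+2}$. The set $F=\{(\cc,\cc')\ge\0~|~f_\w(\cc,\cc')\ge0\text{ for all }\w\in K\}$ is nonempty and semialgebraic. By separation, $\w\in K$ if and only if $f_\w\ge0$ on $F$. For an encoding $\T$ of $(F,1)$ of order four, this is equivalent to $\T(f_\w)\in\C_{N,4}$, and $\T(f_\w)$ is affine in $\w$.
\end{proof}

\subsection{POPs with constraint set (\ref{poly})}

For a nonempty polyhedron \eqref{poly} we have
\begin{equation}\label{SF}
S_F=\{\uu~|~\uu\ge\0,\ \1^\top\uu\le1,\ B\uu\le(1-\1^\top\uu)\bb\}.
\end{equation}
Indeed, the points of this polytope with $\1^\top\uu<1$ form $\uu(F)$, and they are dense in it by convexity. The number $v$ of its vertices is the number of vertices of $F$ plus the number of extreme rays of $F^\infty$. Since $v$ can be exponentially large, we also need a parametrization built from the inequalities. The next lemma gives one without resolution of singularities, and it allows degenerate vertices.

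\begin{lemma}\label{polyparam}
Let $S=\{\x\in\R^n~|~A\x+\cc\ge\0\}$ be a nonempty polytope, with $A\in\R^{M\times n}$. Then $S$ has a penalized parametrization in $p=(n+1)^2(M+1)$ variables, with $\deg\pi\le5$ and $\deg h\le6$, in which $\Omega$ has at most $(n+1)p$ vertices.
\end{lemma}

\begin{proof}
Put $a(\x)=A\x+\cc$. For $\zeta=(\x,\Theta,\sigma)\in\R^n\times\R^{n\times M}\times\R^M$, let $D$ be the matrix with entries $\Theta_{ij}^3$, and define
\[
g(\zeta)=\Bigl(DA-I_n,\ \ \bigl(\Theta_{ij}a_j(\x)\bigr)_{i,j},\ \ \bigl(a_j(\x)-\sigma_j^2\bigr)_j\Bigr),\qquad\rho(\zeta)=\x-Da(\x).
\]
If $g(\zeta)=0$, then $\x\in S$ and $\rho(\zeta)=\x$. Every vertex $\x$ of $S$ extends to a zero of $g$. To see this, choose $n$ linearly independent rows of $A$ that are active at $\x$. Place the inverse of that submatrix in the corresponding columns of $D$, let the other columns be zero, and put $\sigma_j=\sqrt{a_j(\x)}$. Fix one such zero for each vertex.

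Let $\zeta^*=(\x^*,\Theta^*,\sigma^*)$ be any zero of $g$. The following estimates hold on a small neighborhood of $\zeta^*$. If $a_j(\x^*)\ne0$, then $\Theta_{ij}=O(\|g\|)$, so $Da(\x^*)=O(\|g\|^3)$. Since $D_{ij}a_j(\x)=\Theta_{ij}^2\cdot\Theta_{ij}a_j(\x)$, we also have $Da(\x)=O(\|g\|)$. Moreover,
\begin{equation}\label{newton}
\rho(\zeta)-\x^*=(I_n-DA)(\x-\x^*)-Da(\x^*).
\end{equation}
The right-hand side is $O(\|g\|)$, so $\x-\x^*=Da(\x)+\rho(\zeta)-\x^*=O(\|g\|)$. Inserting this in \eqref{newton} gives $\rho(\zeta)-\x^*=O(\|g\|^2)$. Thus $\dist(\rho(\zeta),S)=O(\|g(\zeta)\|^2)$ near every zero of $g$, and hence on every compact set.

Now let $\z=({\bf t},\zeta_0,\dots,\zeta_n)$ with ${\bf t}\in\R^{n+1}$. This vector has $p$ coordinates. Put
\[
\pi(\z)=\sum_{j=0}^nt_j\rho(\zeta_j),\qquad h(\z)=\sum_{j=0}^n\|g(\zeta_j)\|^2,\qquad\Omega=\Delta_{n+1}\times\Sigma,
\]
where $\Sigma\subseteq\R^{p-n-1}$ is a simplex containing all $(n+1)$-tuples of the zeros fixed above. Convexity of $\dist(\cdot,S)$ gives $\dist(\pi(\z),S)=O(h(\z))$ on $\Omega$. By Carath\'eodory's theorem, every point of $S$ is the image of a zero of $h$ in $\Omega$. The bounds on the degrees and on the number of vertices are read off from the definitions.
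\end{proof}

\begin{theorem}\label{linear}
Let $F$ be a nonempty polyhedron \eqref{poly}, let $d\ge1$ and $r\ge4$, and put $k=\lceil d/(r-1)\rceil$. Then $(F,d)$ has a strict encoding of order $r$ and dimension
\[
N\le\min\left\{\binom{v+k-1}{k},\ \ (m+n+2)^{36}\binom{n+k}{k}\right\}.
\]
Statements {\rm(i)--(iii)} of Theorem \ref{main} hold for this encoding.
\end{theorem}

\begin{proof}
By Lemma \ref{transfer}, it suffices to lift $(\R_d[\uu],S_F)$ to $(\R_r[\y],\Delta_N)$. The polytope $S_F$ is an affine image of a simplex of dimension $v-1$, so the last statement of Lemma \ref{reduce} gives the first bound.

For the second bound, apply Lemma \ref{polyparam} to \eqref{SF}, with $M=m+n+1$, to obtain $\pi$, $h$ and $\Omega$. On $\Omega_1=\{\uu\ge\0~|~\1^\top\uu\le1\}\times\Omega$ define
\[
Lf(\uu,\z)=f(\uu)+\nabla f(\uu)^\top(\pi(\z)-\uu),\qquad h_1(\uu,\z)=\|\pi(\z)-\uu\|^2+h(\z).
\]
Condition (a) of Lemma \ref{penalty} holds at the points $(\pi(\z),\z)$ with $\z\in\Omega$ and $h(\z)=0$. For (b), let $\uu'\in S_F$ be nearest to $\pi(\z)$. On $\Omega_1$, Taylor's theorem gives $Lf(\uu,\z)-f(\pi(\z))=O(\|f\|\,\|\pi(\z)-\uu\|^2)$, and we have $f(\pi(\z))-f(\uu')=O(\|f\|h(\z))$. Adding the two estimates proves (b).

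The polynomials $Lf$ and $h_1$ have degree at most $\max\{d,2\}\le(r-1)k$ in $\uu$ and at most $10$ in $\z$. So we have a lifting to $(V_{(r-1)k,10},\Omega_1)$. The polytope $\Omega_1$ has at most $(n+1)^2p\le p^2$ vertices, and Lemma \ref{reduce} gives
\[
N\le p^2\binom{p+10}{10}\binom{n+k}{k}\le(p+1)^{12}\binom{n+k}{k}.
\]
Finally, $p+1\le(m+n+2)^3$.
\end{proof}

\begin{remark}\label{vertex}
The familiar parametrization of $S_F$ by its vertices gives, through Lemma \ref{transfer}, a strict encoding of order $d$ and dimension $v$. Theorem \ref{linear} makes the order independent of $d$ and avoids the dependence on $v$. We have not optimized the exponent $36$. What matters below is that it does not depend on $d$ or $r$.
\end{remark}

\subsection{Optimality of the order and the dimension}

The lower bounds apply to all encodings, strict or not. They rest on the fact that a copositive form has zero gradient at each of its zeros with positive coordinates.

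\begin{lemma}\label{section}
Let $F\subseteq\R^n_+$ be semialgebraic of dimension $s\ge1$, and let $d\ge2$. Suppose that $(F,d)$ has an encoding of order $r$ and dimension $N$. Then there are $N'\le N$, a linear map $\T:\R_d[x_1,\dots,x_s]\to S^{r,N'}$, an open ball $U\subseteq\R^s$ and an analytic map $\y:U\to\R^{N'}$ with positive coordinates such that
\begin{itemize}
\item[\rm(1)] $\T(f)$ is copositive whenever $f\ge0$ on $\R^s_+$;
\item[\rm(2)] $\T(f)\y(\x)^r=f(\x)$ for all $f$ and all $\x\in U$;
\item[\rm(3)] if $\x\in U$, $f(\x)=0$ and $\nabla f(\x)=\0$, then $\T(f)[\y(\x),\dots,\y(\x),\,\cdot\,]=0$.
\end{itemize}
\end{lemma}

\begin{proof}
By (F4), we may assume that the projection of $F$ to the first $s$ coordinates has interior points. Restrict the encoding to polynomials in these coordinates. Then (E1) gives (1). By (E2) and (F4), there is an analytic map $\y\ge\0$ on some ball $U$ that satisfies (2). After shrinking $U$, each coordinate of $\y$ is either positive on $U$ or identically zero. Delete the zero coordinates and pass to the corresponding principal subtensors. This preserves (1) and (2).

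The polynomials in (3) are spanned by the products $l^2\mu$, where $l$ is affine with $l(\x)=0$ and $\mu$ is a monomial of degree at most $d-2$. By (1) and (2), the form of $\T(l^2\mu)$ is nonnegative on the orthant and vanishes at the interior point $\y(\x)$. So its gradient vanishes there, which is (3).
\end{proof}

\begin{theorem}\label{lower}
Let $F\subseteq\R^n_+$ be semialgebraic of dimension $s\ge1$, and suppose that $(F,d)$ has an encoding of order $r\ge1$ and dimension $N$. Then $r\ge\min\{d,4\}$. If $r<d$, then with $k=\lceil d/(r-1)\rceil$,
\begin{equation}\label{bound}
N\ \ge\ \binom{s+d-1}{d}\Big/\binom{s+d-k}{d-k}.
\end{equation}
\end{theorem}

\begin{proof}
There is nothing to prove for $d=1$. Let $d\ge2$, and take $\T$, $U$ and $\y$ with properties (1)--(3) of Lemma \ref{section}.

We first treat the order. Suppose that $r\le3$ and $d\ge r+1$. We use only polynomials in $x=x_1$, and restrict $\y$ to an open segment in $U$ parallel to the first axis. Let $a\ne b$ be values of $x$ on this segment.

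If $r=1$, then (3) gives $\T((x-a)^2)=0$. This contradicts (2) at $b$.

If $r=2$, write $1=(x-a)^2l_1+(x-b)^2l_2$ with affine $l_1,l_2$. Applying (3) to each summand gives $\T(1)[\y(a),\y(b)]=0$. Letting $b\to a$ contradicts (2).

If $r=3$, put $g=(x-a)(x-b)$ and $\y_\tau=(1-\tau)\y(a)+\tau\y(b)$. The polynomial $\tau\mapsto\T(g^2)\y_\tau^3$ has degree at most three, and by (3) it has double zeros at $0$ and $1$. So it vanishes identically. Put $f=(x-a)(x-b)^2$. Applying (1) to $(g+\varepsilon(x-b))^2$ gives
\[
2\varepsilon\,\T(f)\y_\tau^3+\varepsilon^2\,\T((x-b)^2)\y_\tau^3\ge0\qquad\text{for all }\varepsilon\in\R,\ \tau\in[0,1].
\]
Hence $\T(f)\y_\tau^3=0$ on $[0,1]$, and therefore $\T(f)[\y(a),\y(a),\y(b)]=0$. Since $f-(a-b)^2(x-a)$ has a double zero at $a$, (3) yields
\[
\T(x-a)[\y(a),\y(a),\y(b)]=0 .
\]
This holds for all $b\ne a$, and by continuity also for $b=a$. Differentiating in $b$ gives $\T(x-a)[\y(a),\y(a),\y'(a)]=0$. But differentiating (2) shows that this number is $1/3$. This contradiction proves that $r\ge\min\{d,4\}$.

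We now prove \eqref{bound}. Only (2) and (3) are used, so we may translate the coordinates and assume that $\0\in U$. Define
\[
\Psi f(\x)=\T(f)[\y(\x),\dots,\y(\x),\y(\0)].
\]
By (3), this value is unchanged when $f$ is replaced by its first-order Taylor polynomial at $\x$. Therefore
\begin{equation}\label{operator}
\Psi f=\alpha f+\sum_{i=1}^s\beta_i\,\partial_if,\qquad\text{where }\alpha=\Psi1,\quad\beta_i=\Psi(x_i)-x_i\Psi1 .
\end{equation}
We have $\y(\0)=\y(\x)-\sum_ix_i\partial_i\y(\x)+O(\|\x\|^2)$. Using (2) and its first derivatives, we get
\[
\Psi f(\x)=f(\x)-\tfrac1r\,\x^\top\nabla f(\x)+O(\|\x\|^2)
\]
for each fixed $f$. Taking $f=1$ and $f=x_i$ gives $\alpha=1+O(\|\x\|^2)$ and $\beta_i=-x_i/r+O(\|\x\|^2)$. For a form $f$ of degree $d$, equation \eqref{operator} and Euler's identity now give
\[
\Psi f(\x)=\Bigl(1-\frac dr\Bigr)f(\x)+O(\|\x\|^{d+1}),
\]
and $1-d/r\ne0$.

By definition, $\Psi f$ is a form of degree $r-1$ in the coordinates of $\y(\x)$, with constant coefficients. Comparing Taylor terms of degree $d$, we see that $f$ is a linear combination of products of $r-1$ homogeneous Taylor terms of these coordinates, with degrees adding up to $d$. In each product, some factor has a degree $l$ with $k\le l\le d$. For each $l$ there are at most $N$ possibilities for that factor, and the remaining factors multiply to a form of degree $d-l$. Counting dimensions gives
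\[
\binom{s+d-1}{d}\le N\sum_{l=k}^d\binom{s+d-l-1}{d-l}=N\binom{s+d-k}{d-k},
\]
which is \eqref{bound}.
\end{proof}

For fixed $d$ and $r$, the right-hand side of \eqref{bound} is asymptotic to $\frac{(d-k)!}{d!}s^k$. For $F=\R^n_+$ we have $v=n+1$. Theorems \ref{linear} and \ref{lower} and Remark \ref{vertex} thus give the following.

\begin{corollary}
For every polyhedron \eqref{poly} of positive dimension, the least order of an encoding of $(F,d)$ is $\min\{d,4\}$. For fixed $4\le r<d$, the least dimension of an encoding of $(\R^n_+,d)$ of order $r$ is
\[
\Theta\bigl(n^{\lceil d/(r-1)\rceil}\bigr).
\]
For every $n$-dimensional polyhedron \eqref{poly}, the same estimate holds up to a factor $(m+n+2)^{36}$.
\end{corollary}

\begin{remark}
Comparing the dimensions of $\R_d[\x]$ and $S^{r,N}$ gives only a lower bound of order $n^{d/r}$, so the true exponent is strictly larger. Theorem \ref{lower} concerns reformulations of the form \eqref{P} that come from an encoding. It makes no claim about CPTPs with additional constraints.
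\end{remark}

\section{Conclusions}

We have shown that every POP has an exact, strictly feasible completely positive reformulation of order four with one linear equation, whose dual is attained whenever the value is finite. Compared with Theorem \ref{old}, the constraints need not be linear, the minimum need not be attained, and the order does not grow with the degree. For linear inequality constraints we determined the least order of such a reformulation, and we determined its least dimension up to a polynomial factor whose exponent does not depend on the degree. Over the orthant the factor is a constant.

These are structural results, and they do not make POPs easier to solve. The tensors generally have a larger dimension than those in Theorem \ref{old}, the penalty constants come from compactness arguments, and for general semialgebraic sets we give no bound on the dimension. It would be of interest to obtain such a bound, and to find the exact dependence on the number of inequalities in the polyhedral case.

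\end{document}
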